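# Clustering Financial Time Series: A Short Proof of Consistency

Claude

*Autonomous unpublished manuscript*

**Abstract.** Marti, Andler, Nielsen and Donnat showed that common clustering algorithms recover a hierarchy of correlated random variables once the observed time series are long enough. We give a simpler, self-contained proof. One separability condition serves all their algorithms and all levels of the hierarchy. Ward's method, the delicate case, is settled by bounding a single term of its update rule. This also replaces the cluster size $n$ in their condition for Ward by $n/2$, which is optimal for even $n\ge4$.

## 1 Introduction

To cluster assets is to sort them into groups that move together. Since the correlations must be estimated, one asks whether the groups become correct as data accumulate. Classical consistency results, such as [Hartigan, 1981] for Single Linkage and [Pollard, 1981] for $k$-means, let the number $N$ of objects grow. For time series it is the length $T$ that grows. In that regime, [Ryabko, 2010] clusters processes by their distributions, and [Marti et al., 2016] cluster random variables by their correlations.

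The main result of Marti et al. is the conclusion of their Section 4, assembled from their Propositions 3–6. Under the Hierarchical Correlation Block Model (HCBM), the space-conserving linkages, Minimax Linkage and one-step farthest-point $k$-means are consistent. So is Ward's method, under an additional condition on the cluster sizes. We know of no other proof covering all these cases. The recent recovery results of [Dreveton et al., 2025] and [Khalifa, 2026] exclude Ward, and [Großwendt et al., 2019] analyze it under different, geometric hypotheses.

The original proof treats each family of algorithms separately, passes from one level to several, and invokes a concentration theorem. For Ward, it relies on a closed formula for the linkage, a signed combination of three double sums. That formula has to be established and then estimated from both sides for arbitrary subsets.

We avoid the formula by looking only at the merges that the algorithm performs. Ward's update rule subtracts one term, the cost of the merge just made. This cost is nonnegative and no larger than any competing cost, and these two facts give the two bounds we need (Lemma 1). All the linkages then share one argument (Proposition 1), and the law of large numbers finishes the proof (Theorem 1). Section 5 adds the finite-sample rate, which is not needed for consistency.

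## Notations

- $X_1,\dots,X_N$ are real random variables, $N\ge2$, identified with their indices.
- $(X_1^t,\dots,X_N^t)$, $1\le t\le T$, are i.i.d. copies of $(X_1,\dots,X_N)$.
- $F_i$ and $\hat F_i$ are the true and empirical distribution functions of $X_i$.
- $\Sigma=(\rho_{ij})$ and $\hat\Sigma=(\hat\rho_{ij})$ are the true and estimated correlation matrices.
- $\|M\|_\infty=\max_{i,j}|M_{ij}|$.
- $d_{ij}$ is a distance between points, and $D(A,B)$ a distance between clusters.
- $\operatorname{gap}(A,B)=\min_{i\in A,\,j\in B}d_{ij}$ and $\operatorname{diam}(A)=\max_{i\ne j\in A}d_{ij}$.

## 2 The Hierarchical Correlation Block Model

### 2.1 Correlation coefficients

Either of two coefficients may be used.

- *Pearson.* The variances are finite and positive, $\rho_{ij}$ is the usual correlation, and $\hat\rho_{ij}$ is the sample correlation (set to $0$ if undefined).
- *Spearman.* The $F_i$ are continuous, $\rho_{ij}$ is the Pearson correlation of $F_i(X_i)$ and $F_j(X_j)$, and $\hat\rho_{ij}$ is the sample correlation of the ranks.

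The associated distances are $d_{ij}=(1-\rho_{ij})/2$ and $\hat d_{ij}=(1-\hat\rho_{ij})/2$.

### 2.2 The model

An HCBM consists of partitions $P_0,\dots,P_h$ of $\{1,\dots,N\}$, where $P_0$ has one block and each partition refines the previous one, together with numbers
$$\underline\rho_0\le\overline\rho_0<\underline\rho_1\le\overline\rho_1<\dots<\underline\rho_h\le\overline\rho_h .$$
It requires $\underline\rho_k\le\rho_{ij}\le\overline\rho_k$ whenever $i\ne j$ and $P_k$ is the last partition in which $i$ and $j$ share a block.

Put $\underline d_k=(1-\overline\rho_k)/2$ and $\overline d_k=(1-\underline\rho_k)/2$. For $1\le k\le h$, distances inside a block of $P_k$ then lie in $[\underline d_h,\overline d_k]$, and distances between its blocks are at least $\underline d_{k-1}$. We write $n_k$ for the largest block size in $P_k$.

## 3 Clustering methods

In this section, $(d_{ij})_{i\ne j}$ is any symmetric real input, and ties are broken arbitrarily.

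### 3.1 Algorithms of interest

A linkage algorithm starts from singletons, with $D(\{i\},\{j\})=d_{ij}$, and repeatedly merges two current clusters that minimize $D$. It *recovers* a partition $P$ if it reaches $P$ after $N-|P|$ merges.

**Space-conserving algorithms.** A linkage is space-conserving if $D(A,B)$ lies between the least and the greatest $d_{ij}$ with $i\in A$, $j\in B$. By induction on the merges, this holds whenever the update puts $D(A\cup B,C)$ between $D(A,C)$ and $D(B,C)$. These are the semi-space-conserving rules of [Chen and Van Ness, 1996]. They include Single, Complete, Average and McQuitty Linkage, whose updates are a minimum, a maximum or a weighted mean. Hausdorff Linkage is also space-conserving, since its value is one of these $d_{ij}$. We use only the weaker property
$$\operatorname{gap}(A,B)\le D(A,B)\le\operatorname{diam}(A\cup B).\tag{1}$$
Minimax Linkage, $D(A,B)=\min_i\max_{j\ne i}d_{ij}$ with $i,j\in A\cup B$, satisfies (1) too, because each inner maximum includes a pair joining $A$ to $B$.

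**Ward algorithm.** When $A$ and $B$ merge, the distance to each other cluster $C$ is given by the Lance–Williams update
$$D(A\cup B,C)=\frac{(|A|+|C|)\,D(A,C)+(|B|+|C|)\,D(B,C)-|C|\,D(A,B)}{|A|+|B|+|C|}.\tag{2}$$

**$k$-means.** As in [Marti et al., 2016], this means the one-step version with farthest-point initialization. The first center is any point. Each further center is a remaining point farthest from the set of centers already chosen. Every other point then joins its nearest center. The algorithm *recovers* $P$ if it returns $P$ when run with $|P|$ centers.

### 3.2 A common separability condition

Ward's linkage can violate the upper bound in (1). The following lemma is the substitute.

**Lemma 1.** *If all $d_{ij}\ge0$, then any two current clusters of Ward's algorithm satisfy*
$$\operatorname{gap}(A,B)\le D(A,B)\le\frac{2}{|A|+|B|}\sum_{i\in A,\,j\in B}d_{ij}.$$

*Proof.* Singletons give equality. Suppose the bounds hold just before $A$ and $B$ merge, and let $C$ be another cluster. The lower bound and the greedy choice give
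$$0\le D(A,B)\le\mu:=\min\{D(A,C),D(B,C)\}.$$
Using $D(A,B)\le\mu$ in (2), we get $D(A\cup B,C)\ge\mu\ge\operatorname{gap}(A\cup B,C)$. Using $D(A,B)\ge0$, we see that the numerator of (2) is at most $2\sum_{A\times C}d_{ij}+2\sum_{B\times C}d_{ij}=2\sum_{(A\cup B)\times C}d_{ij}$. $\square$

**Proposition 1 (Separability).** *Let $P$ be a partition whose largest block has size $n$. Suppose that distances inside blocks lie in $[m,a]$ and that distances between blocks are at least $b$. Set $\lambda=n/2$ for Ward, and $\lambda=1$ for $k$-means and for any linkage satisfying (1). Then the algorithm recovers $P$ provided that*
$$\lambda\,(a-m)<b-m.\tag{S}$$

*Proof.* The case $n=1$ is trivial. Otherwise $\lambda\ge1$, so $m\le a<b$.

For a linkage, let $A$ and $B$ be current clusters, each contained in a block. We claim that $D(A,B)<b$ if the two blocks coincide, and $D(A,B)\ge b$ if they do not. This is immediate under (1). For Ward, the coefficients in (2) sum to one, so subtracting $m$ from every $d_{ij}$ subtracts $m$ from every $D$ and changes no merge. We may therefore assume $m=0$. Lemma 1 then gives $D(A,B)\ge b$ between blocks, and inside a block
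$$D(A,B)\le\frac{2|A||B|}{|A|+|B|}\,a\le\frac{|A|+|B|}{2}\,a\le\lambda a<b.$$
By the claim, whenever the current partition strictly refines $P$, the next merge stays inside a block. Starting from singletons, the algorithm thus reaches $P$.

For $k$-means, a point in a block without a center is at distance at least $b$ from all centers. Every other remaining point is within $a<b$ of some center. Hence each block receives exactly one center, and its other points join that center. $\square$

## 4 Consistency of the clustering algorithms

**Definition 1.** An algorithm is *consistent* for an HCBM if, on input $\hat d$, it recovers all of $P_0,\dots,P_h$ with probability tending to $1$ as $T\to\infty$.

For an algorithm of Section 3.1, set $\lambda_k=n_k/2$ in the case of Ward and $\lambda_k=1$ otherwise. Define its *margin* as
$$\gamma=\min_{1\le k\le h}\left\{\frac{\underline d_{k-1}-\underline d_h}{\lambda_k}-(\overline d_k-\underline d_h)\right\}.\tag{3}$$

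**Theorem 1.** *If $\|\hat\Sigma-\Sigma\|_\infty<\gamma$, the algorithm recovers all of $P_0,\dots,P_h$ from $\hat d$. If $\gamma>0$, then almost surely this happens for all large $T$, with either the Pearson or the Spearman coefficient. In particular, the algorithm is then consistent.*

*Proof.* The partition $P_0$ is always recovered. Let $\delta=\frac12\|\hat\Sigma-\Sigma\|_\infty$, so that $|\hat d_{ij}-d_{ij}|\le\delta$. For $k\ge1$, apply Proposition 1 to $\hat d$ and $P_k$ with
$$m=\underline d_h-\delta,\qquad a=\overline d_k+\delta,\qquad b=\underline d_{k-1}-\delta .$$
Condition (S) becomes $\lambda_k(\overline d_k-\underline d_h+2\delta)<\underline d_{k-1}-\underline d_h$, which holds when $2\delta<\gamma$. The run of a linkage does not depend on $k$, so a single run passes through every $P_k$.

It remains to see that $\delta\to0$ almost surely. A Pearson estimate is a function of five empirical moments, continuous where the variances are positive. It therefore converges to $\rho_{ij}$ by the strong law of large numbers. The Spearman estimate is the Pearson estimate for the pairs $(\hat F_i(X_i^t),\hat F_j(X_j^t))\in[0,1]^2$. By the Glivenko–Cantelli theorem, $\sup_x|\hat F_i(x)-F_i(x)|\to0$ almost surely. Replacing $\hat F_i,\hat F_j$ by $F_i,F_j$ thus changes the five moments by $o(1)$, and the same argument applies. $\square$

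### 4.1 Comparison with the original statement

For every algorithm other than Ward, (3) reads
$$\gamma=\min_k\frac{\underline\rho_k-\overline\rho_{k-1}}2 .$$
This is positive in every HCBM, and it is exactly the error tolerance of Marti et al.

For Ward, put $\Delta_k=\overline\rho_h-\overline\rho_{k-1}-n_k(\overline\rho_h-\underline\rho_k)$. The condition in their Proposition 6 says that every $\Delta_k$ is positive, and their tolerance is $\min_k\Delta_k/(1+2n_k)$. The $k$-th term of (3) equals
$$\frac{\Delta_k}{n_k}+(\overline d_k-\underline d_h)\ \ge\ \frac{\Delta_k}{n_k}.$$
So whenever their condition holds, Theorem 1 applies, with more than twice their tolerance.

## 5 Rates of convergence

Marti et al. also observe that, for a fixed margin and the Spearman coefficient, $T\gg\log N$ observations suffice. For completeness we prove this, along the route of [Liu et al., 2012] through the decomposition of [Hoeffding, 1948].

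We use the inequality of [Hoeffding, 1963, Section 5a]. Let $U$ be the average, over all triples from $T\ge3$ i.i.d. observations, of a symmetric function with values in $[-1,1]$. Then $\mathbf P(|U-\mathbf EU|\ge x)\le2\exp(-\lfloor T/3\rfloor x^2/2)$ for $x\ge0$.

**Proposition 2.** *For the Spearman coefficient, $T\ge3$ and $\varepsilon\ge6/T$,*
$$\mathbf P\big(\|\hat\Sigma-\Sigma\|_\infty\ge\varepsilon\big)\le N^2\exp\!\big(-\tfrac12\lfloor T/3\rfloor(\varepsilon-6/T)^2\big).$$

*Proof.* Almost surely there are no ties. Fix $i\ne j$, and put $x_{st}=\operatorname{sgn}(X_i^s-X_i^t)$ and $y_{st}=\operatorname{sgn}(X_j^s-X_j^t)$. The sum $\sum_t x_{st}$ is twice the centered rank of $X_i^s$, and the squares of these sums add up to $(T^3-T)/3$. Hence
$$\hat\rho_{ij}=\frac3{T^3-T}\sum_{s,t,u}x_{st}y_{su}=\frac{(T-2)\,U+3\tau}{T+1},$$
where $U$ is the average of $3x_{st}y_{su}$ over distinct $s,t,u$, and $\tau$ is the average of $x_{st}y_{st}$ over $s\ne t$. Conditioning on observation $s$ gives
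$$\mathbf EU=3\,\mathbf E\big[(2F_i(X_i)-1)(2F_j(X_j)-1)\big]=\rho_{ij}.$$

Label any three observations so that $X_i^1<X_i^2<X_i^3$. Their six products $x_{st}y_{su}$ sum to
$$(y_{21}+y_{31})-(y_{21}+y_{32})+(y_{31}+y_{32})=2y_{31}.$$
So $U$ averages a symmetric function with values $\pm1$, and $|\hat\rho_{ij}-U|=3|\tau-U|/(T+1)\le6/T$. Apply Hoeffding's inequality with $x=\varepsilon-6/T$, and sum over the fewer than $N^2/2$ pairs. $\square$

It follows that for every $\varepsilon>0$,
$$\mathbf P\big(\|\hat\Sigma-\Sigma\|_\infty\ge\varepsilon\big)\le N^2e^{-T\varepsilon^2/24}.\tag{4}$$
Indeed, (4) is trivial unless $\varepsilon\le2$ and $T\varepsilon^2>32$. In that case $T>8$ and $T\varepsilon>16$, so $\lfloor T/3\rfloor\ge T/4$ and $\varepsilon-6/T\ge5\varepsilon/8$. Finally, $25/512>1/24$.

By Theorem 1, an algorithm with margin $\gamma>0$ therefore fails with probability at most $N^2e^{-T\gamma^2/24}$. Inequality (4) also gives the entrywise bound $24\sqrt{\log N/T}$ used by Marti et al., outside an event of probability at most $N^{-22}$. (They quote the exceptional probability as $T^{-2}$. In their source, Theorem 4.1 of [Liu et al., 2012], it is $N^{-2}$.)

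## 6 Discussion

Several ingredients are classical.

- The last step for linkages in Proposition 1 is the usual argument for well-structured data [Fisher and Van Ness, 1971]. The $k$-means argument is that of [Ryabko, 2010].
- The lower bound in Lemma 1 is the reducibility of Ward's method [Bruynooghe, 1977]. The upper bound could also be read off the closed formula used by Marti et al.
- The invariance of Ward's merges under a shift is known; see [Randriamihamison et al., 2019].

Our contribution is to combine the shift with the two bounds on the subtracted term of (2). This makes the closed formula unnecessary and gives the better constant.

Two examples show that the restrictions in Theorem 1 are needed. Both use Gaussian variables and the Pearson coefficient.

- **Ward needs a size condition, and $n/2$ is optimal for even $n\ge4$.** That Ward can fail on separated clusters of unequal sizes was noted by [Balcan et al., 2014]. Let $P=\{A\cup B,\{x\},\{y\}\}$ with $A,B$ disjoint and of size $n/2$. Take distances $m$ inside $A$ and inside $B$, $a$ between $A$ and $B$, and $b$ elsewhere, where $0<m<a<b=1/2$. These correlations are realized by a factor common to $A\cup B$, a factor for each half, and independent noise. Suppose that $\frac n2(a-m)>b-m$, as for $n=4$, $m=0.1$, $a=0.4$.

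  Theorem 1, applied to the one-level model $\{A,B,\{x\},\{y\}\}$, shows that almost surely Ward reaches this partition for all large $T$. For each of the finitely many merge orders leading to it, $D(A,B)$ is a linear function of the input. At the input $d-m$, every subtracted term in (2) vanishes, so the upper bound of Lemma 1 is attained. On input $\hat d$ we thus have $D(A,B)\to m+\frac n2(a-m)>b$, while $D(\{x\},\{y\})\to b$. For large $T$ the next merge does not join $A$ and $B$, and $P$ is missed.

- **Median and Centroid Linkage are not consistent in every HCBM.** Marti et al. list them in the Lance–Williams family but give no separability condition for them. Take blocks $\{1,2\}$ and $\{3,4\}$, with $d_{12}=0.4$, $d_{34}=0.45$ and all other distances $0.5$. Both methods first merge $1$ and $2$, and then set $D(\{1,2\},\{3\})=\frac12d_{13}+\frac12d_{23}-\frac14d_{12}=0.4<d_{34}$. The second merge is wrong, and it remains wrong under small estimation errors.

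Finally, the first assertion of Theorem 1 is deterministic. Consistency therefore extends to dependent observations and to other correlation estimators whenever each $\hat\rho_{ij}$ converges to $\rho_{ij}$ in probability.
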